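# Lifted Matrix Control Barrier Functions: Explicit Multipliers and Minimal Size for Nondegenerate Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix optimal decay certifies a safe control at a single state by means of a matrix multiplier. For a feedback, one wants a multiplier that depends continuously on the state. We ask which barriers supply one for every smooth safe vector field, and how large they must be. We study this for smooth constraints $H(x)\succeq0$ that satisfy the standard nondegeneracy condition. The Lyapunov operator $Y\mapsto HY+YH$ defines the same safe set and is always such a barrier. Its multiplier is explicit: a scalar minus the transposed Jacobian of the closed loop, taken in barrier coordinates. The formula covers every safe closed loop with a locally Lipschitz Jacobian. This lift is also minimal. At a point where $H$ has corank $d\ge3$, any well-posed barrier with the same property has corank at least $d(d+1)/2$, and equality forces it to be a Lyapunov lift to first order. The barrier $H$ itself has the property exactly when its corank on the safe set never exceeds two. For well-posed control systems, the lift gives a continuous safety filter that leaves a smooth safe nominal controller unchanged on any compact part of the safe set, once a scalar gain is large enough.

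## I. Introduction

Matrix control barrier functions [2], [3] enforce a constraint $H(x)\succeq0$ through a linear matrix inequality in the input. Gessow, Wu, Ames, and Lopez [1] made the decay rate in this inequality a matrix $\Omega$, chosen together with the input. They proved that the resulting matrix optimal decay (MOD) condition is complete at each boundary state: every input satisfying the tangent cone condition has a multiplier. Their invariance theorem, however, uses a *continuous* multiplier, and their filter produces one. A safe feedback without a continuous multiplier can never be the output of such a filter. This raises the question of whether one barrier, fixed in advance, can certify all smooth safe feedbacks continuously.

For scalar barriers with a regular boundary and a compact safe set, the defining function already certifies every safe closed loop [4], [5]. More general converse theorems [6], [7] construct a scalar barrier from the closed loop, so the barrier changes with the controller. For matrix constraints, the closest results concern *linear* vector fields on the cone of $d\times d$ positive semidefinite matrices. For $d=2$, every safe linear field has a constant multiplier by a theorem of Stern and Wolkowicz (see [8, Thm. 3]). For $d\geq3$, Kuzma, Omladič, Šivic, and Teichmann [8] constructed safe linear fields that have none. Algebraic certificates for safe linear fields are studied in [9], and Evans and Hanche-Olsen [10] characterized generators of positive semigroups by a quadratic dissipation inequality.

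In this work, we show that the obstruction in [8] belongs to the barrier rather than to the safe set, and we determine the cost of removing it. For smooth nondegenerate $H$, we first bound from below the size of every well-posed barrier that certifies all smooth safe vector fields continuously (Theorem 1). The Lyapunov operator of $H$ attains the bound with an explicit multiplier (Theorem 2), which extends the inequality of [10] to nonlinear fields and nonlinear constraints. No lift is needed up to corank two (Theorem 3). Finally, we build the multiplier into a safety filter (Theorem 4) and apply it to the example of [8].

## II. Preliminaries

### A. Notation

The space $\mathbb S^p$ of symmetric matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Linear operators on $\mathbb S^p$ are identified with matrices of size $p(p+1)/2$ through an orthonormal basis. The *Lyapunov operator* of $X\in\mathbb S^p$ is
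$$\mathcal L_XY=XY+YX,\qquad \langle Y,\mathcal L_XY\rangle=2\operatorname{tr}(XY^2).$$
The *corank* of a matrix is the dimension of its kernel. We write $L_FH(x)=DH(x)F(x)$, and smooth means $C^\infty$. As in [1], functions $\alpha\in\mathcal K^e$ are locally Lipschitz, strictly increasing, and zero at zero, and they act spectrally on symmetric matrices. The letter $C$ denotes constants that may change from line to line.

### B. Matrix Safety Constraints

Let $f$, $g$, and $H:\mathbb R^n\to\mathbb S^p$ be smooth, and consider
$$\dot x=f(x)+g(x)u,\qquad \mathcal C=\{x\mid H(x)\succeq0\}.\tag{1}$$
A locally Lipschitz vector field $F$, such as a closed loop $f+gk$, is *safe* if its solutions starting in $\mathcal C$ stay there for as long as they exist.

**Definition 1 (cf. [1], [3]).** A *barrier* for $\mathcal C$ is a $C^1$ map $G:\mathbb R^n\to\mathbb S^N$ with $\mathcal C=\{G\succeq0\}$. It is *well-posed* if, at each $x\in\mathcal C$ where $G$ is singular, some $\eta\in\mathbb R^n$ satisfies $W_0^\top(DG(x)\eta)W_0\succ0$, where $W_0$ is an orthonormal basis of $\ker G(x)$. It is *well-posed for* (1) if $\eta$ can be taken of the form $f(x)+g(x)u$.

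For a well-posed barrier, the tangent cone of $\mathcal C$ at such a point is [11]
$$\{\xi\mid W_0^\top(DG(x)\xi)W_0\succeq0\}.\tag{2}$$

**Definition 2 (cf. [11]).** The map $H$ is *nondegenerate* if, at each $x\in\mathcal C$ of corank $d\geq1$, the map $\xi\mapsto V_0^\top(DH(x)\xi)V_0$ is onto $\mathbb S^d$, where $V_0$ is an orthonormal basis of $\ker H(x)$.

Nondegeneracy implies well-posedness, and the two coincide at corank one. It is transversality to the manifolds of matrices of fixed rank, so it holds for $H-E$ for almost every constant $E$. **We assume throughout that $H$ is nondegenerate.** By (2) and Nagumo's theorem [12], $F$ is then safe if and only if
$$v^\top L_FH(x)\,v\ge0\quad\text{for all }x\in\mathcal C,\ v\in\ker H(x).\tag{3}$$

Nondegeneracy also provides coordinates. Near a point $x_0\in\mathcal C$ of corank $d\ge1$, split $H$ into blocks along the kernel and range of $H(x_0)$, and let $X=H_{00}-H_{01}H_{11}^{-1}H_{01}^\top$. Then
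$$H=T^\top\operatorname{diag}(X,H_{11})\,T,\qquad H_{11}\succ0,\tag{4}$$
with $T$ smooth and invertible. The derivative $DX(x_0)\xi=V_0^\top(DH(x_0)\xi)V_0$ is onto. Hence $X$ extends to smooth *normal coordinates* $(X,z)$ centered at $x_0$, in which $\mathcal C=\{X\succeq0\}$.

### C. Matrix Optimal Decay

A *multiplier* for a barrier $G$ and a vector field $F$ is a function $\Omega:\mathcal C\to\mathbb R^{N\times N}$ such that, for some $\alpha\in\mathcal K^e$,
$$L_FG+\Omega^\top\alpha(G)+\alpha(G)\,\Omega\succeq0\quad\text{on }\mathcal C.\tag{5}$$
For well-posed $G$ this condition is sound, since its restriction to $\ker G$ places $F$ in the cone (2). We are interested in the converse.

**Definition 3.** A barrier is *feedback complete* if it is well-posed and every smooth safe vector field has a continuous multiplier for it.

The definition ranges over all smooth safe feedbacks for $\dot x=u$, so a feedback complete barrier serves every system (1).

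A linear map $B:\mathbb S^d\to\mathbb S^d$ is *cross-positive* if $v^\top B(X)v\geq0$ whenever $X\succeq0$ and $Xv=0$. It is *exotic* if, in addition, no matrix $A$ satisfies
$$B(X)+A^\top X+XA\succeq0\quad\text{for all }X\succeq0.\tag{6}$$
Exotic maps exist for every $d\ge3$ [8, Thm. 6 and Cor. 14].

## III. Small Barriers: Sound but Not Feedback Complete

Continuity allows a multiplier to be frozen at a corner of the safe set, whatever the decay function.

**Lemma 1.** Let $G$ be a well-posed barrier, and let $H$ have corank $d\geq1$ at $x_0\in\mathcal C$. Let $r$ be the corank of $G(x_0)$, and use normal coordinates.

(a) The matrix $\Phi(X)=W_0^\top\big(DG(x_0)(X,z)\big)W_0\in\mathbb S^r$ does not depend on $z$, and
$$\Phi(I)\succ0,\qquad \Phi(X)\succeq0\iff X\succeq0.\tag{7}$$

(b) Let $B$ be linear. If a vector field equal to $(B(X),0)$ near $x_0$ has a continuous multiplier for $G$, then some constant matrix $\Theta$ satisfies
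$$\Phi(B(X))+\Theta^\top\Phi(X)+\Phi(X)\Theta\succeq0\quad\text{for all }X\succeq0.\tag{8}$$

*Proof.* (a) The cone (2) equals $\{(X,z)\mid X\succeq0\}$. It contains both $(0,z)$ and $(0,-z)$, so $z$ contributes nothing, and the equivalence in (7) follows. Well-posedness gives $X_0$ with $\Phi(X_0)\succ0$. Since $X_0\preceq\lambda I$ for some $\lambda>0$, also $\Phi(I)\succ0$.

(b) Near $x_0$, let $U$ be a $C^1$ orthonormal basis of the spectral subspace of $G$ for its $r$ eigenvalues near zero, with $U(x_0)=W_0$. Then $\alpha(G)U=U\alpha(U^\top GU)$.

Fix $X\succeq0$. At the point $(tX,0)$ we have $U^\top GU=t\Phi(X)+o(t)$, because $G(x_0)W_0=0$. The spectral action of $\alpha$ is locally Lipschitz in the Frobenius norm. Compressing (5) by $U$ and dividing by $t$ therefore gives, as $t\downarrow0$,
$$\Phi(B(X))+\Theta_0^\top\frac{\alpha(t\Phi(X))}{t}+\frac{\alpha(t\Phi(X))}{t}\Theta_0\succeq-o(1)I,$$
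where $\Theta_0=W_0^\top\Omega(x_0)W_0$.

Put $t=e^{-s}$ and average over $s\in[0,\tau]$. The quotient becomes $a_\tau(\Phi(X))$, where
$$a_\tau(\lambda)=\frac1\tau\int_0^\tau e^s\alpha(e^{-s}\lambda)\,ds .$$
The integrand is bounded, and a shift of $s$ shows that $a_\tau(\lambda)=\lambda a_\tau(1)+O(1/\tau)$ for each $\lambda\geq0$. Let $\tau\to\infty$ along a sequence on which $a_\tau(1)$ has a limit $a$. This sequence does not depend on $X$, and (8) follows with $\Theta=a\Theta_0$. ∎

Representation theory has been used to construct matrix inequalities with a prescribed symmetry [13]. In the next result no symmetry is assumed: the multipliers force it.

**Proposition 1.** Let $d\geq3$, and let $\Phi:\mathbb S^d\to\mathbb S^r$ be linear and satisfy (7). Suppose (8) is solvable for every cross-positive $B$. Then $r\ge d(d+1)/2$. If equality holds, then up to a constant congruence $\Phi(X)=\mathcal L_{SXS}$ for some $S\succ0$.

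*Proof.* For $v\neq0$, let $P_v$ be the orthogonal projector onto $v^\perp$, and set $K_v=\ker\Phi(P_v)$. This space is nonzero, since otherwise $\Phi(P_v-\varepsilon I)\succeq0$ for small $\varepsilon>0$. Every $X\succeq0$ with $Xv=0$ is dominated by a multiple of $P_v$. Hence $K_v$ is the common kernel of $\Phi(X)$ over all such $X$.

*Step 1: multipliers transport the kernels.* For $A\in\mathbb R^{d\times d}$, the map $B(X)=-A^\top X-XA$ is cross-positive. Let $\Theta$ solve (8) for it. Take $X\succeq0$ with $Xv=0$, and set
$$X(t)=e^{-tA^\top}Xe^{-tA},\qquad M(t)=e^{t\Theta^\top}\Phi(X(t))\,e^{t\Theta}.$$
By (8), $\dot M\succeq0$, so $0\preceq M(t)\preceq M(0)$ for $t\le0$. Thus $M(t)$ vanishes on $K_v$ for $t\le0$, and by analyticity for all $t$. As $X$ varies, $X(t)$ ranges over all positive semidefinite matrices that annihilate $e^{tA}v$. Hence $e^{t\Theta}K_v\subseteq K_{e^{tA}v}$, and reversing time gives equality. In particular, all $K_v$ have the same dimension.

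*Step 2: a representation.* The pairs $(R,T)\in GL_d\times GL_r$ with $TK_v=K_{Rv}$ for all $v$ form a closed subgroup. By Step 1, its Lie algebra projects onto $\mathbb R^{d\times d}$. By Levi's theorem, a surjection of a finite-dimensional Lie algebra onto a semisimple one splits [14]. Applied to the preimage of $\mathfrak{sl}_d(\mathbb R)$, this gives a representation $\pi$ of $\mathfrak{sl}_d(\mathbb R)$ on $\mathbb R^r$ with
$$e^{\pi(A)}K_v=K_{e^Av}.\tag{9}$$
The space $K_{e_1}$ is invariant under $\pi(A)$ for upper triangular $A$, so it contains a highest weight vector $\kappa$. This vector generates an irreducible subrepresentation $\mathcal W$. Write its highest weight as $\lambda=\sum_{j=1}^{d-1}m_j\varpi_j$, with fundamental weights $\varpi_j$ and integers $m_j\geq0$.

*Step 3: $m_1\ge1$.* If $m_1=0$, then $\kappa$ is fixed by the rotations of the $(e_1,e_2)$ plane. By (9), $\kappa\in K_v$ for every nonzero $v$ in that plane. Each $w\in\mathbb R^d$ is orthogonal to one such $v$, so $\Phi(ww^\top)\kappa=0$ for all $w$. This contradicts $\Phi(I)\succ0$.

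*Step 4: $\lambda\neq\varpi_1$.* Otherwise $\mathcal W$ is the standard representation, and (9) gives an injective $\iota\in\mathbb R^{r\times d}$ with $\iota v\in K_v$ for all $v\neq0$. The polynomial $\Phi(ww^\top)\iota v$ vanishes wherever $w^\top v=0$. It is therefore divisible by $w^\top v$, which is an irreducible indefinite quadratic form. Comparing degrees gives $\Phi(X)\iota=TX$ for a constant matrix $T$.

Since $\iota^\top TX=\iota^\top\Phi(X)\iota$ is symmetric for every $X\in\mathbb S^d$, we have $\iota^\top T=\mu I$, and $\mu>0$ by (7). Now compress (8) by $\iota$ for an exotic $B$. The result is (6) with $A=T^\top\Theta\iota/\mu$, a contradiction.

*Step 5: dimension.* By Steps 3 and 4, $\lambda-\varpi_1-\varpi_j$ has nonnegative coefficients for some $j$. Weyl's dimension formula [14] is strictly increasing in each coefficient, and its value at $\varpi_1+\varpi_j$ is $j\binom{d+1}{j+1}$. Consequently,
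$$r\ge\dim\mathcal W\ge j\binom{d+1}{j+1}\ge\binom{d+1}{2}.$$
The last inequality is strict for $2\le j\le d-1$.

*Step 6: equality.* If $r=\binom{d+1}2$, then $\lambda=2\varpi_1$. Thus there is an isomorphism $\iota:\mathbb S^d\to\mathbb R^r$ with $\iota(vv^\top)\in K_v$. The divisibility argument of Step 4, applied to both $u$ and $v$, gives
$$\iota(uu^\top)^\top\Phi(ww^\top)\,\iota(vv^\top)=(w^\top u)(w^\top v)\,u^\top Pv$$
for a symmetric $P$, and $P\succ0$ by (7). By linearity, $\iota(Y)^\top\Phi(X)\iota(Y)=\operatorname{tr}(XYPY)$. Substituting $Y=SY'S$ with $S=P^{-1/2}$ turns this into $\tfrac12\langle Y',\mathcal L_{SXS}Y'\rangle$. ∎

**Theorem 1.** Let $H$ be nondegenerate, with corank $d\ge3$ at $x_0\in\mathcal C$. Every feedback complete barrier $G$ satisfies
$$\dim\ker G(x_0)\ge d(d+1)/2 .$$
If equality holds, then there is a basis $V$ of $\ker H(x_0)$ such that, up to a constant congruence,
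$$W_0^\top(DG(x_0)\xi)W_0=\mathcal L_{V^\top(DH(x_0)\xi)V}\quad\text{for all }\xi .$$

*Proof.* For cross-positive $B$, multiply $(B(X),0)$ by a nonnegative smooth cutoff that is supported in the normal chart and equals one near $x_0$. The resulting field is smooth and safe. Apply Lemma 1 and Proposition 1, and take $V=V_0S$. ∎

In particular, $H$ is not feedback complete once its corank reaches three. The next section shows that the bound is attained.

## IV. The Lyapunov Lift: Sound and Feedback Complete

**Definition 4.** The *Lyapunov lift* of $H$ is the map $x\mapsto\mathcal L_{H(x)}$.

The eigenvalues of $\mathcal L_H$ are $\lambda_i(H)+\lambda_j(H)$ for $i\le j$, so the lift is a barrier for $\mathcal C$. At a point of $\mathcal C$ of corank $d$, its kernel is $\{V_0SV_0^\top\mid S\in\mathbb S^d\}$, of dimension $d(d+1)/2$. For $Y=V_0SV_0^\top$ we have $\langle Y,\mathcal L_ZY\rangle=2\operatorname{tr}(V_0^\top ZV_0S^2)$. Hence the lift inherits both forms of well-posedness from $H$.

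### A. The Multiplier

Consider the linear map
$$(\xi,A)\mapsto DH(x)\xi+A^\top H(x)+H(x)A\tag{10}$$
from $\mathbb R^n\times\mathbb R^{p\times p}$ to $\mathbb S^p$. The terms in $A$ produce every symmetric matrix whose kernel block is zero. By nondegeneracy, (10) is therefore onto for all $x$ in an open neighborhood of $\mathcal C$. Fix a right inverse $E\mapsto(\xi_x(E),A_x(E))$ that is smooth in $x$ there, such as the pseudoinverse.

For a vector field $F$, put $Q=L_FH$ and define the *barrier Jacobian* $\mathcal J_x:\mathbb S^p\to\mathbb S^p$ by
$$\mathcal J_xE=DQ(x)\,\xi_x(E)+A_x(E)^\top Q(x)+Q(x)A_x(E).\tag{11}$$
This operator is linear in $F(x)$ and $DF(x)$. When the state is a matrix and $H(X)=X$, the right inverse $E\mapsto(E,0)$ gives simply $\mathcal J=DF$.

We take $\alpha(s)=s$ and the multiplier
$$\Omega=cI-\mathcal J^\top .$$
Condition (5) for the lift then reads
$$\mathcal L_Q-\mathcal J\mathcal L_H-\mathcal L_H\mathcal J^\top+2c\,\mathcal L_H\succeq0.\tag{12}$$

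### B. Soundness and Completeness

For compact $\mathcal X\subseteq\mathcal C$, let $\|F\|_{\mathcal X}$ be the sum of $\sup\|F\|$, $\sup\|DF\|$, and the Lipschitz constant of $DF$, all taken over the points within distance one of $\mathcal X$. The following lemma transfers (3) to the linearization of $Q$, with a quadratic error.

**Lemma 2.** For each compact $\mathcal X\subseteq\mathcal C$ there are $\varepsilon,C>0$ with the following property. Let $F$ be safe with $\|F\|_{\mathcal X}\le1$, let $x\in\mathcal X$, and let $\|E\|\le\varepsilon$. If $H(x)+E\succeq0$ and $v$ is a unit vector with $(H(x)+E)v=0$, then
$$v^\top\big(Q(x)+\mathcal J_xE\big)v\ge-C\|E\|^2 .$$

*Proof.* For small $S\in\mathbb S^p$, put $x'=x+\xi_x(S)$ and $T=I+A_x(S)$. Taylor's theorem gives, uniformly in $x$ and $F$,
$$T^\top H(x')T=H(x)+S+\varrho(S),\qquad \|\varrho(S)\|\le C\|S\|^2,$$
$$T^\top Q(x')T=Q(x)+\mathcal J_xS+O(\|S\|^2).$$
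For small $\varepsilon$, the continuous map $S\mapsto E-\varrho(S)$ sends the ball of radius $2\|E\|$ into itself. At a fixed point, $T^\top H(x')T=H(x)+E$ and $\|S-E\|\le C\|E\|^2$. Since $T$ is invertible, $x'\in\mathcal C$ and $H(x')Tv=0$. Condition (3) gives $v^\top T^\top Q(x')Tv\ge0$, and the second expansion finishes the proof. ∎

**Theorem 2.** Let $H$ be nondegenerate. For each compact $\mathcal X\subseteq\mathcal C$ there is a constant $\gamma_{\mathcal X}$ such that, for every vector field $F$ with locally Lipschitz Jacobian, the following are equivalent:

1. $F$ is safe.
2. For every compact $\mathcal X\subseteq\mathcal C$, inequality (12) holds on $\mathcal X$ whenever $c\ge\gamma_{\mathcal X}\|F\|_{\mathcal X}$.
3. At each point of $\mathcal C$, inequality (12) holds for some $c$.

*Proof.* Clearly 2 implies 3. Given 3 and a unit vector $v\in\ker H(x)$, evaluate (12) at $Y=vv^\top$. Since $\mathcal L_HY=0$, this gives (3), and hence 1.

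Now let $F$ be safe. Inequality (12) is linear in $(F,c)$, so we may assume $\|F\|_{\mathcal X}\le1$. Fix $x\in\mathcal X$ and $Y\in\mathbb S^p$, and put $\sigma=\|H^{1/2}Y\|$. Half of the quadratic form of (12) at $Y$ equals
$$\langle Q,Y^2\rangle-\langle\mathcal J\mathcal L_HY,Y\rangle+2c\sigma^2.\tag{13}$$
Write $Y=\sum_iy_iv_iv_i^\top$ in an orthonormal eigenbasis, and define
$$E_i=YHY-y_i\,\mathcal L_HY,\qquad t_i=v_i^\top\big(y_i^2Q+\mathcal JE_i\big)v_i .$$
Summing over $i$ gives
$$\langle Q,Y^2\rangle-\langle\mathcal J\mathcal L_HY,Y\rangle=\sum_it_i-\operatorname{tr}\mathcal J(YHY).\tag{14}$$
Since $\|YHY\|\le\sigma^2$, it suffices to show that $t_i\ge-C\sigma^2$ for each $i$.

We have $\|E_i\|\le\sigma^2+C|y_i|\sigma$. Choose $\delta\in(0,1]$ with $\delta^2+C\delta\le\varepsilon$, where $\varepsilon$ comes from Lemma 2. If $\sigma\ge\delta|y_i|$, then both $y_i^2$ and $\|E_i\|$ are at most $C\sigma^2$, and so is $|t_i|$.

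If $\sigma<\delta|y_i|$, put $E=E_i/y_i^2$. Then $\|E\|\le\min\{\varepsilon,C\sigma/|y_i|\}$, and
$$H+E=(I-Y/y_i)\,H\,(I-Y/y_i).\tag{15}$$
This matrix is positive semidefinite and annihilates $v_i$. Lemma 2 yields $t_i\ge-Cy_i^2\|E\|^2\ge-C\sigma^2$.

No constant depends on $x$, $Y$, or $F$, so (13) is nonnegative for all $c$ above a threshold $\gamma_{\mathcal X}$. ∎

**Corollary 1.** The Lyapunov lift of a nondegenerate $H$ is feedback complete, and every smooth safe field has a smooth multiplier for it. If $p\geq3$ and $H$ vanishes at some point, then $p(p+1)/2$ is the least size of a feedback complete barrier for $\mathcal C$.

*Proof.* Inequality (12) is affine in $c$, so a partition of unity combines the local constants into a smooth function $c(x)$. The second claim follows from Theorem 1 with $d=p$. ∎

**Remark 1.** Let $H(X)=X$, and let $F=B$ be linear and cross-positive. Then $t_i=v_i^\top B\big((Y-y_iI)X(Y-y_iI)\big)v_i\geq0$. By (14), inequality (12) holds on the whole cone with
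$$c=\tfrac12\lambda_{\max}(B^\top I).\tag{16}$$
In this case $\sum_it_i\ge0$ is the real form of the inequality of Evans and Hanche-Olsen [10].

**Remark 2.** Let $H(X)=X$. On positive definite matrices, $\mathcal M=\mathcal L_X^{-1}$ is a constant multiple of the Bures–Wasserstein metric [15], and (12) becomes
$$\dot{\mathcal M}+\mathcal M\,DF+DF^\top\mathcal M\preceq2c\,\mathcal M .$$
Thus a field with locally Lipschitz Jacobian preserves the cone exactly when its expansion rate in this metric is bounded above on norm-bounded sets.

**Remark 3.** Well-posedness cannot replace nondegeneracy in Corollary 1. The barrier $H=\operatorname{diag}(x_2,x_2+x_1^2)$ is well-posed, and $F=(1,0)$ is safe. At $(x_1,0)$ and $Y=e_2e_2^\top$, a continuous multiplier for the lift would give $4x_1+O(x_1^2)\ge0$, which fails for small $x_1<0$.

## V. Corank Two: No Lift Is Needed

It remains to decide when $H$ itself suffices. At corank two, the constant multipliers known for linear fields do not settle the matter, since the nonlinear terms and the dependence on $z$ must also be absorbed continuously.

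**Theorem 3.** A nondegenerate $H$ is feedback complete if and only if its corank is at most two at every point of $\mathcal C$.

*Proof.* Necessity follows from Theorem 1. For sufficiency, let $F$ be smooth and safe, and take $\alpha(s)=s$. By a partition of unity, it is enough to find a continuous multiplier near each $x_0\in\mathcal C$. Where $H\succ0$, a large multiple of $I$ works.

Otherwise, use (4). If $\Omega_X$ is a multiplier for $X$, then
$$T^{-1}\big(\operatorname{diag}(\Omega_X,cI)\,T-L_FT\big)$$
is one for $H$ when $c$ is large. In this proof, let $Q(X,z)$ denote $L_FX$ times a nonnegative cutoff equal to one near $x_0$. Then $Q$ has bounded derivatives of all orders, and
$$v^\top Q(X,z)v\ge0\quad\text{whenever }X\succeq0,\ Xv=0.\tag{17}$$
In particular, $Q(0,z)\succeq0$. For $d=1$ this gives $Q\ge-CX$, so only $d=2$ remains.

Let $e=(\cos\theta,\sin\theta)$, $w=(-\sin\theta,\cos\theta)$, and $\Sigma=ew^\top+we^\top$. At the boundary point $(r\,ee^\top,z)$, with $0\le r\le1$, set $\mathcal D=D_XQ$ and
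$$q=w^\top Qw,\quad b=e^\top Qw,\quad h=e^\top Qe,\quad \beta_1=e^\top\mathcal D(ee^\top)w,\quad \beta_2=w^\top\mathcal D(\Sigma)w .$$
These are smooth functions of $(r,\theta,z)$ and are $\pi$-periodic in $\theta$. Put $\tau(z)=\operatorname{tr}Q(0,z)$ and $\mu=\tau+r$, so that $0\le q\le C\mu$ and $h\le C\mu$.

Call a bounded function $\omega(r,\theta,z)$ *admissible* if, for some constant $c$,
$$q+2t(b+r\omega)+t^2(h+cr)\ge0\quad\text{for all }t\in\mathbb R.\tag{18}$$
The function $\omega$ will be the entry $e^\top\Omega w$ of the multiplier. For $|t|\geq1$, (18) holds for every bounded $\omega$ and large $c$, because $Q\succeq-CrI$.

*Step 1: a family of admissible functions.* Let $\omega_s=-s\beta_1-\tfrac12(1-s)\beta_2$. For $|t|\le1$ and $0\le s\le\frac12$, apply (17) to the matrix $(1-s)r(e-tw)(e-tw)^\top$ and the vector $w+te$. Taylor expansion about $r\,ee^\top$ gives
$$q+2t(b+r\omega_s)+t^2(h+C_0r)\ge rs\,(q_r-C_0rs),$$
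where $q_r=\partial_rq=w^\top\mathcal D(ee^\top)w$. Thus $\omega_s$ is admissible for every function $s(r,\theta,z)\in[0,\frac12]$ that vanishes wherever $q_r<C_0r$.

*Step 2: approaching $\omega_{1/2}$.* Expanding $q(r+\sqrt\mu,\theta,z)\ge0$ gives $q_r+C\sqrt\mu\ge0$. Apply Glaeser's inequality [16], $\phi'^2\le2\phi\sup|\phi''|$ for $\phi\geq0$, to this function of $\theta$. It gives $|q_{r\theta}|\le C\mu^{1/4}$ wherever $q_r<C_0r$. Moreover,
$$\Delta:=\omega_{1/2}-\omega_0=\tfrac14(\beta_2-2\beta_1)=\tfrac14q_{r\theta}+O(r),$$
so $|\Delta|\le C_1\mu^{1/4}$ on the same set.

Let $\psi$ be $\Delta$ clipped to $[-C_1\mu^{1/4},C_1\mu^{1/4}]$. It is continuous and uniformly Lipschitz in $\theta$. Since $\omega_s=\omega_0+2s\Delta$, the function $\omega_{1/2}-\psi$ is of the form covered by Step 1 and is admissible.

*Step 3: removing the angle at $r=0$.* If $\omega$ is admissible, then $(b+r\omega)^2\le q(h+cr)\le Cq\mu$. For $|\delta|\le C\sqrt{q/\mu}$ it follows that
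$$(b+r\omega+r\delta)^2\le q(h+cr)+Crq,$$
so $\omega+\delta$ is admissible as well.

Let $\tau_1\le\tau_2$ be the eigenvalues of $Q(0,z)$, and let $\theta_0$ minimize $q(0,\cdot,z)$. Then $q(0,\theta,z)=\tau_1+(\tau_2-\tau_1)\sin^2(\theta-\theta_0)$. Define
$$\ell(z)=\frac{\tau_2-\tau_1}{\tau}\,\psi(0,\theta_0,z),$$
with $\ell=0$ where $\tau=0$. This function is continuous, because $\theta_0$ is continuous modulo $\pi$ where $\tau_1<\tau_2$, and $|\ell|\le C_1\tau^{1/4}(\tau_2-\tau_1)/\tau$. For $\tau>0$,
$$|\ell(z)-\psi(0,\theta,z)|\le C\frac{(\tau_2-\tau_1)|\sin(\theta-\theta_0)|+\tau_1}{\tau}\le C_2\sqrt{q(0,\theta,z)/\tau}.$$

Where $\mu>0$, let $\hat\psi$ be the point nearest to $\ell(z)$ in the interval with center $\psi$ and radius $C_2\sqrt{q/\mu}$. Put $\hat\psi=0$ where $\mu=0$. Since $|\hat\psi|\le C_1\mu^{1/4}$, this function is continuous everywhere. At $r=0$ it equals $\ell(z)$ for all $\theta$, so it is a continuous function of $(r\,ee^\top,z)$. By the first part of this step, $\omega_{1/2}-\hat\psi$ is admissible.

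*Step 4: the multiplier.* Let $Z=ee^\top-ww^\top$ and $R=ew^\top-we^\top$. The matrix $R$ is constant. The pair $(Z,\Sigma)$ is a rotating orthogonal frame of the traceless matrices, so $\zeta=\langle\Sigma,(\mathcal D-\mathcal D^\top)Z\rangle$ depends only on $\mathcal D$. Substituting $ee^\top=\frac12(I+Z)$ and $ww^\top=\frac12(I-Z)$ gives
$$\omega_{1/2}=-\tfrac14\,e^\top(\mathcal DI+\mathcal D^\top I)\,w-\tfrac18\zeta .$$
Therefore
$$\Omega^\circ=-\tfrac14(\mathcal DI+\mathcal D^\top I)-\big(\tfrac18\zeta+\hat\psi\big)R$$
is continuous on the boundary, and $e^\top\Omega^\circ w=\omega_{1/2}-\hat\psi$. Evaluating (5) at $w+te$ and using (18) shows that $\Omega^\circ+cI$ is a multiplier on the boundary for large $c$.

For $X\succeq0$ near zero, put $\lambda=\lambda_{\min}(X)$ and $\Omega_X=\Omega^\circ(X-\lambda I,z)+cI$. Passing from $X-\lambda I$ to $X$ changes the left side of (5) by $2c\lambda I+O(\lambda)$, with an error bound independent of $c$. This change is positive semidefinite for large $c$. ∎

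## VI. Filter Invasiveness

The MOD filter of [1] penalizes the distance of $\Omega$ from a constant multiple of $I$. Theorem 2 suggests centering the penalty at the multiplier of the nominal closed loop instead. Let $\mathcal J$ be the barrier Jacobian of $F=f+gk_{\rm nom}$, let $c$ be a continuous function, and let $\rho>0$. The *lifted filter* is
$$\begin{aligned}(k(x),\Omega(x))=\arg\min_{u,\Omega}\ &\|u-k_{\rm nom}(x)\|^2+\rho\,\|\Omega-c(x)I+\mathcal J_x^\top\|^2\\ \text{s.t. }\ &\mathcal L_{\dot H(x,u)}+\Omega^\top\mathcal L_{H(x)}+\mathcal L_{H(x)}\Omega\succeq0,\end{aligned}\tag{19}$$
where $\dot H(x,u)=DH(x)(f(x)+g(x)u)$. This is a convex semidefinite program.

**Theorem 4.** Let $H$ be nondegenerate and well-posed for (1), and let $k_{\rm nom}$ have a locally Lipschitz Jacobian. Then (19) has a unique continuous minimizer on a neighborhood of $\mathcal C$, and $k$ renders $\mathcal C$ forward invariant. If $F$ is safe, then $k=k_{\rm nom}$ on every compact $\mathcal X\subseteq\mathcal C$ on which $c\ge\gamma_{\mathcal X}\|F\|_{\mathcal X}$.

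*Proof.* The lift is well-posed for (1). At each point of $\mathcal C$, a strictly inward input and a large multiple of $I$ are therefore strictly feasible, by a Schur complement. Strict feasibility persists on an open neighborhood of $\mathcal C$.

After a continuous shift and a scaling of the variables, (19) is the minimum norm problem for a strictly feasible linear matrix inequality with continuous data. Its solution is unique and continuous, as in the proof of [2, Thm. 1]. By [1, Thm. 2], a continuous pair $(k,\Omega)$ satisfying the MOD inequality on a neighborhood of $\mathcal C$ renders $\mathcal C$ forward invariant. This applies to the barrier $\mathcal L_H$.

If $F$ is safe, Theorem 2 shows that $(k_{\rm nom},cI-\mathcal J^\top)$ is feasible on $\mathcal X$, and its cost is zero. ∎

For compact $\mathcal C$, a single constant $c$ thus leaves unchanged all safe nominal controllers with a given bound on $\|F\|_{\mathcal C}$, for every $\rho>0$.

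## VII. Example: An Exotic Matrix Flow

Consider $\dot X=U$ on $\mathbb S^3$, with $H(X)=X$ and
$$k_{\rm nom}(X)=B(X)=\begin{bmatrix}x_{22}&0&0\\0&4x_{33}&-6x_{23}\\0&-6x_{23}&4x_{11}\end{bmatrix}.$$
With $\Lambda=\operatorname{diag}(1,4,4)$, the map $B(X)-\frac12(\Lambda X+X\Lambda)$ is that of [8, Thm. 6] in dimension three. Hence $B$ is exotic, and in particular safe.

*Unlifted barrier.* By Lemma 1(b) with $\Phi(X)=X$, a continuous $3\times3$ multiplier would give a solution of (6). No such multiplier exists, for any $\alpha\in\mathcal K^e$. Every MOD filter for $H$ with a continuous multiplier therefore alters this safe linear controller at states arbitrarily close to the origin.

*Lifted barrier.* Here $B^\top I=\operatorname{diag}(4,1,4)$, so (16) gives $c=2$. The constant $6\times6$ multiplier $2I-B^\top$ certifies $B$ on the entire cone, and the filter (19) with $c=2$ returns $k_{\rm nom}$ everywhere on it.

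## VIII. Conclusion

For a smooth nondegenerate matrix constraint, the Lyapunov lift certifies every smooth safe feedback with an explicit smooth multiplier. The original barrier is feedback complete exactly up to corank two. At points of higher corank, the lift has the smallest kernel that feedback completeness allows. We have not determined which degenerate constraints admit a feedback complete barrier, nor whether the unlifted multiplier at corank two can always be chosen smooth. The computational cost of (19) also remains to be evaluated.
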